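# Closing the Gap: Optimal Regret for Dueling Bandits with Biased Offline Absolute Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Logged rewards can warm-start a learner that afterwards sees only pairwise comparisons. He et al. (2025) formalized this problem under the Bradley–Terry model, with known bounds on the offline-to-online shift. Their regret upper and lower bounds differ by polynomial factors in the number of arms $K$. We determine the minimax regret up to universal constants, for every vector of offline sample sizes and every matrix of bias bounds. This holds for all horizons $T\ge K\log(8K)$, and for all $T$ when the bias bounds obey the triangle inequality. The rate is the sum of a bias term, governed by independence numbers of the bias matrix, and a sampling term, given by a scalar equation. One anytime algorithm attains this rate together with an instance-dependent bound that has one term per arm instead of one per pair. When the offline sample sizes grow logarithmically, a variant that knows the horizon also attains the optimal constant in front of $\log T$.

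## 1 Introduction

In a dueling bandit, the agent selects two arms per round and observes which one wins (Yue et al., 2012). Such an agent often inherits data of another kind, such as ratings collected before deployment. These data are noisy, cover the arms unevenly, and may describe preferences that have since changed.

He et al. (2025) modeled this situation with $N_i$ offline rewards for arm $i$ and a known bound $V_{i,j}$ on the shift of each winning probability. Their main theorem bounds the regret of an algorithm called HybUCB-AR in two ways. The instance-dependent bound is a sum over all pairs of arms. The instance-independent bound is, apart from instance-dependent savings,

$$
O\Big(\min\Big\{K\sqrt{T\log T},\ \Big(\sqrt{\log T/\tau_*}+\max_{i,j}V_{i,j}\Big)T\Big\}\Big),
$$

where $\tau_*$ is the value of a linear program. Already for balanced data, their lower bounds are smaller by factors of $K$ and $\sqrt{K\log T}$, respectively. Moreover, a single unreliable arm makes the second expression above vacuous. This leaves the following question:

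*What is the optimal regret for given offline sample sizes and given bias bounds?*

Our contributions are as follows.

**Minimax Characterization**: Let $\alpha(v)$ be the largest number of arms whose pairwise bias bounds all exceed $v$. Let $\varepsilon_T>0$ solve $\sum_i e^{-N_i\varepsilon^2}=\frac12+T\varepsilon^2$. For $T\ge K\log(8K)$, we prove that the minimax regret is

$$
\Theta\Big(\min_{v\in[0,1]}\Big\{vT+\sqrt{(\alpha(v)-1)T}\Big\}+T\varepsilon_T\Big).
$$

The constants are universal, and the utilities need not be bounded. Neither the earlier upper bound nor the earlier lower bound has this order in general.

**Algorithm Design**: We propose HybZS-AR, which needs no knowledge of $T$. Its main new component builds a shortlist from the offline data. One half of the samples forms clusters, and the other half selects a few arms from each cluster.

**Instance-Dependent Analysis**: The same algorithm pays for only $K-1$ of the pairs in the earlier bound. With per-arm bias bounds, each arm's saving depends on its own data alone. We complement this with a finite-time lower bound and with the exact asymptotic constant.

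## 2 Related Work

We review two lines of work and indicate what we take from each. Appendix B compares our bounds with those of He et al. (2025) term by term.

**Multi-armed Bandits and Dueling Bandits** HybUCB-AR builds on RUCB (Zoghi et al., 2014). Without offline data, Komiyama et al. (2015) obtained asymptotically optimal regret under a Condorcet winner. Saha and Gaillard (2022) obtained regret $O(\sqrt{KT})$ and $O(\sum_{i\neq1}\log T/\Delta_i)$ by combining the reduction of Ailon et al. (2014) with Tsallis-INF (Zimmert and Seldin, 2021). We use their algorithm, Versatile-DB, as a subroutine.

Our elimination routine combines zooming (Kleinberg et al., 2008), recently applied to duels by Sharma et al. (2026), with sequential champion selection (Yue et al., 2012; Falahatgar et al., 2017). Using a maximal independent set as a dominating set is familiar from feedback graphs (Alon et al., 2017). Section 5 adapts the program of Graves and Lai (1997) and the three-stage scheme of Lattimore and Szepesvári (2017).

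**Bandits with Offline Data** Shivaswamy and Joachims (2012) studied unbiased logs. Cheung and Lyu (2024) introduced bias bounds in this setting, with worst-case guarantees that depend on the largest bound. Sentenac et al. (2025) found the minimax rate for unbiased logs up to logarithmic factors. Exponential discounting by auxiliary sample counts appears in Gur and Momeni (2022). Recent work treats Thompson sampling (Li et al., 2026) and linear models (Han et al., 2026) under shift. All of these observe rewards online. Wang et al. (2025) combine rewards and duels, both online. For offline rewards followed by online duels, the best earlier bounds we know are those of He et al. (2025).

## 3 Preliminaries

We use the model of He et al. (2025). There are $K\ge2$ arms with online utilities $\mu\in\mathbb R^K$. The best arm is unique, and we call it arm 1 when analyzing a fixed instance. In round $t$ the agent selects $(A_1(t),A_2(t))$, possibly equal, and observes the winner. Arm $i$ beats arm $j$ with probability $p_{i,j}=\sigma(\mu_i-\mu_j)$, where $\sigma$ is the logistic function. With $\Delta_i=p_{1,i}-\frac12$, the regret is

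$$
\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\frac{\Delta_{A_1(t)}+\Delta_{A_2(t)}}2 .
$$

We write $\Delta_{\min}=\min_{i\ne1}\Delta_i$ and $\bar\Delta_i=\max\{\Delta_i,\Delta_{\min}\}$.

Before round 1, the agent receives $N_i\ge0$ rewards of each arm $i$. All rewards are independent, and those of arm $i$ are 1-sub-Gaussian with mean $\nu_i$. Their average is $X_i$, with $X_i=0$ if $N_i=0$. An instance is *Gaussian* if these rewards have law $\mathcal N(\nu_i,1)$. Put

$$
p^{\rm off}_{i,j}=\sigma(\nu_i-\nu_j),\qquad H_{i,j}=\frac{N_iN_j}{N_i+N_j}\quad(0/0:=0).
$$

The agent knows a matrix $V$, and the instance belongs to the class $\mathcal I(V)$ defined by $|p^{\rm off}_{i,j}-p_{i,j}|\le V_{i,j}$ for all $i,j$. Without changing this class, we take $V$ symmetric, with entries in $[0,1]$ and zero diagonal. Since $V_{i,j}=0$ forces $\mu_i-\nu_i=\mu_j-\nu_j$, we may also take "$V_{i,j}=0$" to be an equivalence relation.

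The lower bounds of He et al. concern the *per-arm* class $\mathcal I^{\rm arm}$, defined by $|\nu_i-\mu_i|\le V_i$. It is contained in $\mathcal I(V)$ for

$$
V_{i,j}=\min\{1,(V_i+V_j)/4\}\qquad(i\ne j). \tag{1}
$$

This matrix satisfies the triangle inequality.

### 3.1 Complexity Measures

**Worst-case quantities.** Let $\alpha(v)$ be the largest size of a set of arms with $V_{i,j}>v$ for all distinct members. Let $\varepsilon_T$ be the unique positive solution of

$$
\sum_{i=1}^K e^{-N_i\varepsilon^2}=\tfrac12+T\varepsilon^2. \tag{2}
$$

Define

$$
B(T)=\min_{v\in[0,1]}\Big\{vT+\sqrt{(\alpha(v)-1)T}\Big\},\qquad R(T)=B(T)+T\varepsilon_T .
$$

The minimum is attained at an entry of $V$. Set $\kappa=0$ if $V$ satisfies the triangle inequality, and $\kappa=\log(8K)$ otherwise. Finally, let

$$
K_0=|\{i:N_i<\kappa\}|,\qquad \bar R(T)=R(T)+\sqrt{K_0T}.
$$

All of these are determined by the agent's inputs.

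**Instance-dependent quantities.** The offline evidence against arm $i$ is

$$
G_i=\max_{j\ne i}H_{i,j}\big(\tfrac12-p^{\rm off}_{i,j}-V_{i,j}\big)_+^2 .
$$

Note that $G_1=0$. For $L\ge1$ and $i\ne j$, let $r_{i,j}=\sqrt{L/(8H_{i,j})}\in(0,\infty]$ and $W_{i,j}=V_{i,j}+r_{i,j}$. Let $Z_L(x)$ be the largest size of a set $I$ such that

- $\Delta_i\le20x$ and $G_i\le L/2$ for all $i\in I$, and
- $W_{i,j}>x$ for all distinct $i,j\in I$.

Define

$$
\Gamma(L)=L\sum_{\ell\ge1}2^\ell\big(Z_L(2^{-\ell})-1\big).
$$

The sum is finite because $Z_L(x)=1$ when $20x<\Delta_{\min}$. The ratio $\Gamma(L)/L$ is nondecreasing in $L$.

## 4 Finite-Time Regret with Offline Absolute Feedback

This section presents HybZS-AR and its guarantees.

### 4.1 Algorithm

The algorithm switches between two routines. The first, Shortlist, controls the worst case. It retains a small set of arms whose best member is nearly optimal in expectation.

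The weight $e^{-N_i\varepsilon^2}$ bounds the chance that arm $i$ is overestimated by a constant multiple of $\varepsilon$. Within a cluster of arms with similar bias, the routine keeps as many top-ranked arms as the cluster's total weight, rounded up.

Forming the clusters requires care. The bounds $V_{i,c},V_{j,c}\le v$ say almost nothing about the pair $(i,j)$ if $c$ is much worse than both, because $\sigma$ saturates. We therefore choose centers in decreasing order of an offline estimate. A separate half of the data is used for this, so the ranking noise is independent of the clusters.

---

**Algorithm 1** Shortlist$(n)$

1. Let $v$ attain $B(n)$ and let $\varepsilon=\varepsilon_n$. Call arm $i$ *thin* if $N_i<\max\{\kappa,1/(4\varepsilon^2)\}$, and *thick* otherwise.
2. If $\kappa>0$, split each thick arm's samples as evenly as possible into two parts, with averages $X_i'$ and $X_i''$. If $\kappa=0$, put $X_i'=0$ and $X_i''=X_i$.
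3. While some thick arm is unassigned, take the unassigned thick arm $c$ with the largest $X'_c$. Form a cluster with center $c$ from all unassigned thick arms $j$ with $V_{c,j}\le v$.
4. Let $S$ contain all thin arms and, from each cluster $\mathcal C$, the $m_{\mathcal C}=\lceil\sum_{i\in\mathcal C}e^{-N_i\varepsilon^2}\rceil$ arms with the largest $X_i''$.
5. Run Versatile-DB on $S$. If $|S|=1$, duel its member against itself.

---

The second routine, Zoom, controls the instance-dependent regret. At each precision, it duels one representative from each group of arms that the offline data show to be close. Every duel carries a *charge*, which is an observable proxy for its regret.

---

**Algorithm 2** Zoom$(L)$

1. Let $\mathcal A=\{i:\sigma(X_i-X_j)+W_{i,j}\ge\frac12\text{ for all }j\ne i\}$.
2. For phases $\ell=1,2,\dots$, with $x=2^{-\ell}$:
   - If $|\mathcal A|=1$, duel its member against itself forever, at zero charge.
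   - Choose a maximal $I\subseteq\mathcal A$ with $W_{i,j}>x$ for distinct members. Put $c(i)=i$ on $I$. For $i\in\mathcal A\setminus I$, choose $c(i)\in I$ with $W_{i,c(i)}\le x$.
   - A *match* consists of $\lceil L/(2x^2)\rceil$ fresh duels of one pair, each charged $x$.
   - Make any member of $I$ the champion. Match every other member against the current champion in turn. The challenger takes over if its win rate exceeds $\frac12+x$.
   - Match the final champion $a$ against each $c\in I\setminus\{a\}$. If the win rate of $a$ exceeds $\frac12+3x$, remove from $\mathcal A$ every $i$ with $c(i)=c$.

---

The set $\mathcal A$ is never empty, since the arm with the largest $X_i$ passes Step 1 and a final champion survives its phase. Phases with $|I|=1$ use no rounds. Because $W_{i,j}>0$, only finitely many of them occur while $|\mathcal A|\ge2$.

The full algorithm runs Zoom until its charge reaches the worst-case rate, and then switches to Shortlist.

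---

**Algorithm 3** HybZS-AR (Hybrid Zoom and Shortlist)

For $k=0,1,\dots$, epoch $k$ consists of rounds $2^k,\dots,2^{k+1}-1$.

1. Let $L_k$ be the least power of two that is at least $3\log(K2^k)$. If $k=0$ or $L_k\ne L_{k-1}$, start a new run of Zoom$(L_k)$.
2. If $\bar R(2^k)\ge1$, advance the current run until the epoch ends or the charge paid in this epoch reaches $\bar R(2^k)$. Then pause the run.
3. Use Shortlist$(2^k)$ for any remaining rounds of the epoch.

---

### 4.2 Theoretical Results

In this subsection, $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ hide universal constants only.

**Theorem 1.** *Let $T\ge1$ and $\Lambda=6\log(KT)$. On every instance in $\mathcal I(V)$, HybZS-AR satisfies both of the following.*

*(a) Instance-dependent bound:*
$$\mathrm{Reg}(T)=O\big(1+\Gamma(\Lambda)\big).$$

*(b) Instance-independent bound:*
$$\mathrm{Reg}(T)=O\big(\min\{T,\bar R(T)\}\big).$$
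*If $T\ge\kappa K_0$, then $\bar R(T)\le3R(T)$.*

The proof is in Appendix C. Part (a) has two explicit consequences.

**Corollary 1.** *(a) On $\mathcal I(V)$,*
$$
\mathrm{Reg}(T)=O\Big(1+\sum_{i\ne1}\frac{(\Lambda-G_i)_+}{\Delta_i}\Big).
$$
*(b) On $\mathcal I^{\rm arm}$, with $V$ given by (1),*
$$
\mathrm{Reg}(T)=O\Big(1+\sum_{i=1}^K\frac{\big(3\Lambda-N_i(\bar\Delta_i/10-V_i)_+^2\big)_+}{\bar\Delta_i}\Big).
$$

**Remark 1** (Saving). Corollary 1(a) keeps only the pairs $(i,1)$ from the bound of He et al. For a known horizon, that much also follows from offline screening followed by Versatile-DB. Part (b) goes beyond pairwise savings. Suppose the best arm has no offline data, while the others have gap $\Delta$, bias bound zero and many samples. Every $H_{i,1}$ vanishes, so the pairwise bounds are at least of order $K\log T/\Delta$. Part (b) gives $O(\log(KT)/\Delta)$.

The following lower bounds apply to all algorithms, including those that know $T$.

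**Theorem 2** (Regret Lower Bounds).

*(a) Instance-dependent bound: Suppose an algorithm has $\mathrm{Reg}(T)\le CT^p$ on all Gaussian instances in $\mathcal I^{\rm arm}$, where $C>0$ and $p\in(0,1)$. On every such instance with $\max_i(\mu_1-\mu_i)\le1$,*
$$
\mathrm{Reg}(T)\ge\frac1{50}\sum_{i=1}^K\frac1{\bar\Delta_i}\Big(\log\frac{T^{1-p}\bar\Delta_i}{8C}-\frac{N_i}2(10\bar\Delta_i-\omega_i)_+^2\Big)_+,
$$
*where $\omega_1=V_1+\mu_1-\nu_1$ and $\omega_i=V_i+\nu_i-\mu_i$ for $i\ne1$.*

*(b) Instance-independent bound: For all $K,T,N,V$ and every algorithm, some Gaussian instance in $\mathcal I(V)$ has*
$$\mathrm{Reg}(T)=\Omega\big(\min\{T,R(T)\}\big).$$
*If $V$ is given by (1), this instance can be taken in $\mathcal I^{\rm arm}$.*

The proof is in Appendix D. Together, the two theorems give the characterization.

**Corollary 2** (Minimax Regret). *The minimax regret on $\mathcal I(V)$ is $\Theta(\min\{T,R(T)\})$ under any one of the following conditions:*

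1. *$T\ge K\log(8K)$;*
2. *$N_i\ge\log(8K)$ for all $i$;*
3. *$V$ satisfies the triangle inequality.*

*On $\mathcal I^{\rm arm}$ it has this order for all parameters. In particular, if $N_i=n\ge1$ and $V_{i,j}=v$ for all $i\ne j$, the minimax regret is*
$$
\Theta\bigg(\min\bigg\{T,\ \min\{vT,\sqrt{KT}\}+T\sqrt{\frac1n\log\Big(1+\frac{Kn}{n+T}\Big)}\bigg\}\bigg). \tag{3}
$$

**Remark 2** (Both earlier bounds are loose). For $v=0$ and $n=T$, the rate (3) is $\sqrt{T\log K}$ whenever $T\ge\log K$. The lower bound of He et al. is of order $\sqrt T$ there. In the other direction, suppose one arm has arbitrary bias, the rest have none, and all $N_i\ge T\log(2K)$. Then $R(T)\le2\sqrt T$, while their worst-case upper bound is of order $K\sqrt{T\log T}$ for large $T$.

**Remark 3** (The term for the best arm). Corollary 1(b) and Theorem 2(a) both contain a term for arm 1. With online rewards, sampling the best arm is free. With duels, every informative observation of it involves a worse arm. When $\nu=\mu$ we have $\omega_i=V_i$, and the two bounds have the same form. Their logarithms and inner constants differ, so their ratio need not be bounded on every instance. The next section removes this slack asymptotically.

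## 5 Asymptotically Optimal Regret

Fix $K$ and let $\mathcal I$ be either $\mathcal I(V)$ or $\mathcal I^{\rm arm}$. We let $T\to\infty$ with $N_i/\log T\to\rho_i\in[0,\infty)$. This is the regime in which offline data replace a constant fraction of the exploration.

Write $\mathrm{kl}$ for the Bernoulli divergence. For nonnegative weights $t=(t_{i,j})_{i<j}$ and $w=(w_i)$, define

$$
J_a(t,w;q,z)=\inf\Big\{\sum_{i<j}t_{i,j}\,\mathrm{kl}(q_{i,j},p'_{i,j})+\frac12\sum_iw_i(z_i-\nu_i')^2\Big\}.
$$

The infimum is over instances in $\mathcal I$, with parameters $(p',\nu')$, whose best arm is not $a$. Let

$$
c^*=\inf\Big\{\sum_{i<j}\eta_{i,j}\frac{\Delta_i+\Delta_j}2:\ \eta\ge0,\ J_1(\eta,\rho;p,\nu)\ge1\Big\}.
$$

---

**Algorithm 4** HybZS-AR with verification (known $T$)

Put $\lambda=\log T$.

1. If $\lambda<2$ or $\bar R(T)<K^2\lambda^2$, go to Step 5. Otherwise put $\beta=(1+1/\lambda)(\lambda+K^2\log(2\lambda+1))$.
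2. Duel each pair $\lceil\sqrt\lambda\rceil$ times, obtaining win rates $\tilde p$. If no arm $a$ has $\tilde p_{a,j}>\frac12$ for all $j\neq a$, go to Step 5. Put $\tilde\Delta_j=\tilde p_{a,j}-\frac12$ for $j\neq a$, and $\tilde\Delta_a=0$.
3. Minimize $\sum_{i<j}t_{i,j}(\tilde\Delta_i+\tilde\Delta_j)$ over integers $t_{i,j}\in[\sqrt\lambda,\lambda^2]$ with $J_a(t,N;\tilde p,X)\ge\beta+\lambda^{9/10}$. If this is infeasible, go to Step 5.
4. Play $t_{i,j}$ fresh duels of each pair, obtaining win rates $\hat p$. If $J_a(t,N;\hat p,X)\ge\beta$, play $(a,a)$ until the end.
5. Run HybZS-AR from its beginning for the remaining rounds.

---

**Theorem 3.** *(a) Any algorithm with regret $o(T^b)$, for every $b>0$ and every Gaussian instance in $\mathcal I$, satisfies $\liminf_T\mathrm{Reg}(T)/\log T\ge c^*$ on each such instance.*

*(b) Algorithm 4 satisfies $\limsup_T\mathrm{Reg}(T)/\log T\le c^*<\infty$ on every instance in $\mathcal I$. It also satisfies Theorem 1(b) for all $T$ and $N$.*

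The proof is in Appendix E.

## 6 Conclusion

We determined the minimax regret of dueling bandits with biased offline rewards, and we gave improved instance-dependent guarantees. One range remains open: bias matrices that violate the triangle inequality, at horizons $T<K_0\log(8K)$. There our bounds differ by at most $O(\sqrt{\log K})$, by Lemma 1(iii). Our results are statistical. Computing $\alpha(v)$ for a general matrix is NP-hard, and we do not claim that Algorithm 4 is efficient.

## A Notations

| Notation | Meaning |
|---|---|
| $f(x)$ | $\sigma(x)-\frac12$ |
| $D(i,j)$ | $(p_{i,j}-\frac12)_+$, so that $\Delta_i=D(1,i)$ |
| $T_{i,j}$ | number of duels between arms $i<j$ |
| $T_i$ | number of duels between arm $i$ and a different arm |

Standard facts used below are collected in Appendix F.

## B Detailed Comparison with He et al. (2025)

### B.1 Instance-Dependent Bound

Their saving for eliminating arm $i$ against arm 1 uses $\omega_{i,1}=V_{i,1}+p^{\rm off}_{i,1}-p_{i,1}\ge0$. We have

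$$
G_i\ge H_{i,1}(\Delta_i-\omega_{i,1})_+^2\ge H_{i,1}\Delta_i(\Delta_i-4\omega_{i,1})_+ .
$$

Hence

$$
\frac{(\Lambda-G_i)_+}{\Delta_i}\le\Delta_i\Big(\frac{16\log(\sqrt{2K(K+1)}\,T)}{\Delta_i^2}-H_{i,1}\frac{(\Delta_i-4\omega_{i,1})_+}{\Delta_i}\Big)_+ .
$$

The right side is twice the term for the pair $(i,1)$ in their Equation (32), which is the explicit form of their Theorem 1(a).

### B.2 Instance-Independent Bound

Taking $v=0$ and using $T\varepsilon_T^2\le K$ gives $\bar R(T)\le3\sqrt{KT}$.

Their value $\tau_*$ satisfies $\sum_{i\le j}(\tau_*-H_{i,j})_+\le T$, so $\sum_i(\tau_*-N_i)_+\le T$. Thus at most $2T/\tau_*$ arms have $N_i<\tau_*/2$. At $\varepsilon^2=2\log(8K)/\tau_*$, the left side of (2) is therefore at most $2T/\tau_*+\frac18$, which is below the right side. Hence $\varepsilon_T^2\le2\log(8K)/\tau_*$.

Also $B(T)\le T\max V_{i,j}$, and $K_0\le2T/\tau_*$ when $\tau_*\ge2\log(8K)$. For smaller $\tau_*$ the next bound is trivial. In all cases,

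$$
\min\{T,\bar R(T)\}=O\Big(\Big(\sqrt{\log K/\tau_*}+\max_{i,j}V_{i,j}\Big)T\Big).
$$

So Theorem 1(b) improves their first expression by a factor $\sqrt{K\log T}$. It also removes the horizon from the logarithm in the second, which is $\log(KT)$ in their proof.

## C Proof of Theorem 1

### C.1 Properties of the Rate

**Lemma 1.** *For every $n\ge1$:*

*(i) At most $4n\varepsilon_n^2$ arms have $N_i\varepsilon_n^2\le\frac14$.*

*(ii) $\bar R(n)/\sqrt n$ is nondecreasing in $n$. Consequently $\sum_{k:2^k\le n}\bar R(2^k)\le4\bar R(n)$.*

*(iii) If $\kappa\varepsilon_n^2\le\frac14$ or $n\ge\kappa K_0$, then $\bar R(n)\le3R(n)$.*

*(iv) If $n\ge\min_iN_i$, then $\bar R(n)\ge\sqrt n/2$.*

*Proof.* (i) Suppose there are $m\ge1$ such arms. Since $e^{-1/4}>\frac34$, Equation (2) gives $n\varepsilon_n^2\ge\frac{3m}4-\frac12\ge\frac m4$.

(ii) The root $\varepsilon_n$ decreases in $n$, so $n\varepsilon_n^2=\sum_ie^{-N_i\varepsilon_n^2}-\frac12$ is nondecreasing. The ratio $B(n)/\sqrt n$ is a minimum of nondecreasing functions. The sum is bounded by a geometric series with ratio $2^{-1/2}$.

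(iii) If $\kappa\varepsilon_n^2\le\frac14$, then (i) gives $K_0\le4n\varepsilon_n^2$. Otherwise $K_0\le n/\kappa<4n\varepsilon_n^2$. In both cases $\sqrt{K_0n}\le2n\varepsilon_n$.

(iv) If $n\varepsilon_n^2<\frac14$, then some arm has $N_i\varepsilon_n^2\le\frac14$, contradicting (i). $\square$

### C.2 Property of Algorithm 1

The next lemma compares two arms through a common center and quantifies the effect of saturation.

**Lemma 2.** *If $V_{1,c}\le v$ and $V_{j,c}\le v$, then*
$$
\Delta_j\le\big(1+e^{\nu_1-\nu_c}\big)\Big(4v+\tfrac12(\nu_1-\nu_j)_+\Big).
$$

*Proof.* Let $a=p_{1,c}\ge\frac12$ and $b=p_{j,c}\le a$. The bias bounds and the Lipschitz property of $\sigma$ give
$$a-b\le d:=2v+\tfrac14(\nu_1-\nu_j)_+.$$
The odds that arm 1 beats arm $j$ are $a(1-b)/(b(1-a))$. Therefore

$$
\Delta_j=\frac{a-b}{2\big(a(1-b)+b(1-a)\big)}\le\frac{d}{1-b}\le\frac d{1-a}.
$$

Let $u=p^{\rm off}_{c,1}=1/(1+e^{\nu_1-\nu_c})$, so that $1-a\ge u-v$. If $v\le u/2$, this gives $\Delta_j\le2d/u$. If $v>u/2$, then $2d/u>2$ and the same inequality is trivial. $\square$

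**Lemma 3.** *The set $S$ of Shortlist$(n)$ satisfies*
$$
|S|-1\le\alpha(v)-1+6n\varepsilon^2+K_0,\qquad \mathbb E\min_{j\in S}\Delta_j\le(1+e^4)(4v+6\varepsilon).
$$

*Proof.* **Size.** By Lemma 1(i), at most $K_0+4n\varepsilon^2$ arms are thin. Distinct centers have bias bound above $v$, so there are at most $\alpha(v)$ clusters. By (2), the nonnegative integer $z=\sum_{\mathcal C}(m_{\mathcal C}-1)$ is at most $\frac12+n\varepsilon^2$. If $z\ge1$, then $z/2\le z-\frac12\le n\varepsilon^2$. Hence $z\le2n\varepsilon^2$ in all cases, which proves the first claim.

**Reduction to one cluster.** If arm 1 is thin, it belongs to $S$ and the second claim is trivial. Otherwise, let $\mathcal C$ be its cluster and $c$ the center. We claim that there is a random variable $F$, determined by $X'$, such that $\mathbb EF\le1+e^4$ and

$$
\Delta_j\le F\cdot\Big(4v+\tfrac12(\nu_1-\nu_j)_+\Big)\quad\text{for all }j\in\mathcal C. \tag{4}
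$$

If $\kappa=0$, then $V_{1,j}\le2v$. Thus $\Delta_j\le2v+\frac14(\nu_1-\nu_j)_+$, and $F=1$ works.

If $\kappa>0$, Lemma 2 gives (4) with $F=1+e^{\nu_1-\nu_c}$. Each part of a thick arm's data has at least $N_i/3$ samples. So $\xi_i'=X_i'-\nu_i$ is sub-Gaussian with variance proxy $3/\kappa$. Arm 1 was unassigned when $c$ was chosen, so $X_c'\ge X_1'$, that is, $\nu_1-\nu_c\le\xi'_c-\xi_1'$. Jensen's inequality now gives

$$
\mathbb Ee^{\nu_1-\nu_c}\le\Big(\sum_{i\text{ thick}}\mathbb Ee^{\kappa(\xi_i'-\xi_1')}\Big)^{1/\kappa}\le(Ke^{3\kappa})^{1/\kappa}\le e^4 .
$$

**Selection within the cluster.** Condition on $X'$, which fixes $\mathcal C$ and $F$. The errors $\xi_i=X_i''-\nu_i$ are independent of $X'$ and have variance proxy $3/N_i$.

Let $j$ be the arm of $S\cap\mathcal C$ with the smallest error. If $\xi_j>x$, then at least $m_{\mathcal C}$ arms of $\mathcal C$ have error above $x$. By Markov's inequality,

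$$
\Pr(\xi_j>x\mid X')\le\frac1{m_{\mathcal C}}\sum_{i\in\mathcal C}e^{-N_ix^2/6}\qquad(x>0).
$$

Since $N_i\ge1/(4\varepsilon^2)$,

$$
\int_{3\varepsilon}^\infty e^{-N_ix^2/6}\,dx\le\frac{e^{-3N_i\varepsilon^2/2}}{N_i\varepsilon}\le4\varepsilon e^{-N_i\varepsilon^2}.
$$

The definition of $m_{\mathcal C}$ then gives $\mathbb E[(\xi_j)_+\mid X']\le3\varepsilon+4\varepsilon$. Also $\mathbb E|\xi_1|\le\sqrt{3/N_1}\le4\varepsilon$.

If $1\notin S$, then $X''_j\ge X''_1$, so $\nu_1-\nu_j\le\xi_j-\xi_1$. Thus, whether or not $1\in S$, (4) gives

$$
\min_{i\in S}\Delta_i\le F\cdot\Big(4v+\tfrac12\big((\xi_j)_++|\xi_1|\big)\Big).
$$

Take the conditional expectation given $X'$, and then the expectation over $X'$. $\square$

**Lemma 4.** *The expected regret of Shortlist$(2^k)$ in epoch $k$ is at most $400\bar R(2^k)$.*

*Proof.* Let $n=2^k$, and let $s$ be a best arm of $S$. By Lemma 7(ii), $\Delta_i\le\Delta_s+(p_{s,i}-\frac12)$ for $i\in S$. Condition on the history when Shortlist starts. By Lemma 9, its expected regret is at most
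$$n\Delta_s+5\sqrt{2(|S|-1)n}.$$
This is a nonnegative function of the offline data alone, so it remains an upper bound when Shortlist is not started. By Lemma 3, its expectation is at most

$$
(1+e^4)(4v+6\varepsilon)n+5\sqrt2\Big(\sqrt{(\alpha(v)-1)n}+\sqrt6\,n\varepsilon+\sqrt{K_0n}\Big)\le400\bar R(n).\qquad\square
$$

### C.3 Good Event and Property of Algorithm 2

Call the offline data *accurate at level $L$* if $|\sigma(X_i-X_j)-p^{\rm off}_{i,j}|\le r_{i,j}$ for all $i\ne j$. The difference $X_i-X_j$ has variance proxy $1/H_{i,j}$, and $\sigma$ is $\frac14$-Lipschitz. So accuracy fails with probability at most $K^2e^{-L}$.

We regard all outcomes of a match as drawn when it starts, even if it is later paused. Call a match *accurate* if its win rate is within $x$ of the true probability. By Hoeffding's inequality, this fails with conditional probability at most $2e^{-L}$.

Let $\mathcal E_k$ be the event that the offline data are accurate at level $L_k$, and that all matches of the current run started by the end of epoch $k$ are accurate. There are at most $2^{k+1}$ such matches, so

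$$
\Pr(\mathcal E_k^c)\le\frac{K^2+2^{k+2}}{K^38^k}\le4^{-k}. \tag{5}
$$

**Lemma 5.** *On $\mathcal E_k$, the current run has total charge at most $2\Gamma(L_k)$ up to the end of epoch $k$. Each of its duels up to then has regret at most 20 times its charge.*

*Proof.* Write $L=L_k$. Accuracy gives $|\sigma(X_i-X_j)-p_{i,j}|\le W_{i,j}$, so arm 1 passes Step 1.

If arm $i$ passes, then $\frac12-p^{\rm off}_{i,j}-V_{i,j}\le2r_{i,j}$ for all $j\neq i$. This means $G_i\le L/2$.

If both $i$ and $j$ pass, then $|\sigma(X_i-X_j)-\frac12|\le W_{i,j}$, and hence $|p_{i,j}-\frac12|\le2W_{i,j}$. In each phase, therefore,

$$
D(i,c(i))\le2x\quad\text{and}\quad D(c(i),i)\le2x. \tag{6}
$$

We show by induction that, at the start of each phase, $1\in\mathcal A$ and $\Delta_i\le20x$ on $\mathcal A$. This holds for $\ell=1$.

In the first pass, the champion is replaced only by a better arm. A rejected challenger beats the current champion with probability at most $\frac12+2x$. Hence $D(c,a)\le2x$ for all $c\in I$.

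In the second pass, $D(a,c(1))\le D(1,c(1))\le2x$, so arm 1 survives. Every survivor $i$ has $D(a,c(i))\le4x$. By (6) and Lemma 7(ii),

$$
\Delta_i\le D(1,c(1))+D(c(1),a)+D(a,c(i))+D(c(i),i)\le10x .
$$

This completes the induction, and it bounds the regret of each charged duel by $20x$. Uncharged duels involve only arm 1.

Finally, $I$ is admissible in the definition of $Z_L(x)$. The phase has $2(|I|-1)$ matches, each with charge at most $L/x$. Summing over phases gives $2\Gamma(L)$. $\square$

### C.4 Proof of the Instance-Dependent Bound

Consider the epochs with $2^k\le T$, for which $L_k\le\Lambda$. Call epoch $k$ *good* if $\mathcal E_k$ holds. We split the regret into three parts.

1. **Epochs that are not good.** By (5), their expected regret is at most $\sum_k2^{k-1}4^{-k}\le1$.
2. **Zoom in good epochs.** Apply Lemma 5 at the last good epoch of a run with parameter $L$. The regret of that run up to then is at most $40\Gamma(L)\le40(L/\Lambda)\Gamma(\Lambda)$. The parameters of different runs are distinct powers of two, so the total is at most $80\Gamma(\Lambda)$.
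3. **Shortlist in good epochs.** By Lemma 5, Shortlist is used in a good epoch only if
$$\bar R(2^k)\le\max\{1,2\Gamma(\Lambda)\}. \tag{7}$$
This condition defines a deterministic set of epochs. By Lemmas 4 and 1(ii), the expected regret of Shortlist in these epochs is at most $1600\max\{1,2\Gamma(\Lambda)\}$.

Adding the three parts proves (a). $\square$

### C.5 Proof of the Instance-Independent Bound

Zoom is used in epoch $k$ only if $\bar R(2^k)\ge1$. Its charge in that epoch is then at most $\bar R(2^k)+\frac12\le\frac32\bar R(2^k)$. By Lemma 5 and (5), its expected regret is at most $30\bar R(2^k)+2^{-k}\le31\bar R(2^k)$.

Adding Lemma 4 and summing with Lemma 1(ii) gives $\mathrm{Reg}(T)\le1724\,\bar R(T)$. Trivially $\mathrm{Reg}(T)\le T/2$. The last assertion of (b) is Lemma 1(iii). $\square$

### C.6 Proof of the Corollaries

**Corollary 1.** We use $\sum_{\ell\ge1:\,2^\ell\le20/\Delta}2^\ell\le40/\Delta$.

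For (a), $Z_L(x)-1$ is at most the number of arms $i\ne1$ with $\Delta_i\le20x$ and $G_i\le L/2$. Hence

$$
\Gamma(L)\le40\sum_{i\ne1}\frac{L\,\mathbf 1\{G_i\le L/2\}}{\Delta_i}\le80\sum_{i\ne1}\frac{(L-G_i)_+}{\Delta_i}.
$$

For (b), put $w_i=V_i/4+\sqrt{L/(8N_i)}$, so that $W_{i,j}\le w_i+w_j$. Let $I$ attain $Z_L(x)\ge2$. Then $I$ contains a suboptimal arm, so $\bar\Delta_i\le20x$ for all $i\in I$.

All but at most one member of $I$ have $w_i>x/2\ge\bar\Delta_i/40$. For those members, $N_i(\bar\Delta_i/10-V_i)_+^2\le2L$. Therefore

$$
\Gamma(L)\le40\sum_{i=1}^K\frac{L\,\mathbf 1\{N_i(\bar\Delta_i/10-V_i)_+^2\le2L\}}{\bar\Delta_i}.
$$

The claim follows from $L\,\mathbf 1\{y\le2L\}\le(3L-y)_+$.

**Corollary 2.** Each listed condition implies $T\ge\kappa K_0$, so Theorems 1(b) and 2(b) match.

For (3), the matrix satisfies the triangle inequality, and $B(T)=\min\{vT,\sqrt{(K-1)T}\}$. Put $x=n\varepsilon_T^2$ and $y=T/n$. Then (2) reads $K=e^x(\frac12+yx)$.

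- If $y\le1$, then $e^x/2\le K\le e^{2x}$, so $x=\Theta(\log K)$.
- If $y>1$, then $e^x-1\le xe^x\le K/y$. In the other direction, either $e^x\ge K$, or $K/y\le2xe^x\le e^{2x}-1$. So $x=\Theta(\log(1+K/y))$.

In both cases $x=\Theta(\log(1+K/(1+y)))$. $\square$

## D Proof of Theorem 2

### D.1 Instance-Dependent Lower Bound

Let $g_i=\mu_1-\mu_i$ for $i\ne1$, and let $g_1=\min_{i\ne1}g_i$. Then $\bar\Delta_i=f(g_i)\ge g_i/5$. For each $i$, we build an alternative instance that changes only arm $i$.

- For $i\ne1$, raise $\mu_i$ by $2g_i$ and raise $\nu_i$ by $(2g_i-\omega_i)_+$.
- For $i=1$, lower $\mu_1$ by $2g_1$ and lower $\nu_1$ by $(2g_1-\omega_1)_+$.

The definition of $\omega_i$ ensures that the bias bound still holds. If the second construction produces tied best arms, raise both means of one of them by a small amount, and let that amount tend to zero in the inequality below.

Lemma 8 applies with $a=i$ and $\delta=\bar\Delta_i$. Both regrets are at most $CT^p$. Using Lemma 7(iii),

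$$
\log\frac{T^{1-p}\bar\Delta_i}{8C}\le\frac{g_i^2}2\mathbb ET_i+\frac{N_i}2(2g_i-\omega_i)_+^2\le\frac{25\bar\Delta_i^2}2\mathbb ET_i+\frac{N_i}2(10\bar\Delta_i-\omega_i)_+^2 .
$$

We have $\mathrm{Reg}(T)\ge\frac12\sum_{i\ne1}\Delta_i\mathbb ET_i$. Every duel counted by $T_1$ contains a suboptimal arm, so also $\mathrm{Reg}(T)\ge\frac12\Delta_{\min}\mathbb ET_1$. Averaging gives $\mathrm{Reg}(T)\ge\frac14\sum_i\bar\Delta_i\mathbb ET_i$. Substituting the lower bounds on $\mathbb ET_i$ proves (a). $\square$

### D.2 Instance-Independent Lower Bound

We prove the bounds $\Omega(B(T))$ and $\Omega(T\min\{1,\varepsilon_T\})$ separately. Their maximum is $\Omega(\min\{T,R(T)\})$.

**The bias term.** Assume $B(T)>0$, and put $v=B(T)/(2T)\le\frac12$ and $m=\alpha(v)-1$. The definition of $B(T)$ gives $2vT\le vT+\sqrt{mT}$. Hence $m\ge Tv^2$, and in particular $m\ge1$.

Choose arms $i_0,\dots,i_m$ whose pairwise bias bounds exceed $v$. The classes $Q_k=\{j:V_{i_k,j}=0\}$ are disjoint. Give the chosen arms offline mean 0. Give the other arms offline means $-M,-2M,\dots$, for a large $M\ge2$.

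In the base instance, set $\mu_j=\nu_j-v$ on $Q_1\cup\dots\cup Q_m$ and $\mu_j=\nu_j$ elsewhere. Instance $k\in[m]$ is the same, except that $\mu_j=\nu_j+v$ on $Q_k$. These instances belong to $\mathcal I(V)$:

- A pair of chosen arms has probability shift at most $v/2$.
- A pair with $V_{i,j}=0$ has equal utility shifts.
- Any other pair has $|\nu_i-\nu_j|\ge M$, and hence probability shift at most $e^{1-M}$. For large $M$, this is below every positive entry of $V$.

Under (1), at most one chosen arm has $V_i\le2v$. If there is one, label it $i_0$. Then $Q_k=\{i_k\}$ for $k\ge1$, and all the instances belong to $\mathcal I^{\rm arm}$.

The offline data have the same law in all these instances. For some $k\in[m]$, the expected number of rounds involving $Q_k$ in the base instance is at most $2T/m$. By Lemmas 7(iii) and 8, the divergence from the base instance to instance $k$ is at most $(2T/m)(v^2/2)\le1$.

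Apply Lemma 8 with $a=i_0$ and $\delta=f(v)\ge v/5$. One of the two instances has regret at least $Tv/(40e)=B(T)/(80e)$.

**The sampling term.** All instances below have $\mu=\nu$, so they belong to both classes. Put

$$
h=\tfrac14\min\{1,\varepsilon_T\},\qquad \Sigma=\sum_ie^{-N_ih^2}.
$$

Equation (2) implies

$$
\Sigma\ge\sum_ie^{-16N_ih^2}\ge\tfrac12+16Th^2. \tag{8}
$$

**Case 1: $\Sigma\le28$.** By (8), $Th^2\le\frac74$. If $i$ minimizes $N_i$, then (8) also gives $\frac12\le e^{-15N_ih^2}\Sigma$. Thus $N_ih^2\le(\log56)/15\le\frac12$.

Consider two instances in which arm $i$ has mean $h$ or $-h$, one other arm has mean 0, and the rest have mean $-1$. Their divergence is at most $2N_ih^2+Th^2/2\le2$. By Lemma 8, one of them has regret at least $Th/(40e^2)$.

**Case 2: $\Sigma>28$.** Let $P_i$ be the law of the interaction when arm $i$ has mean $h$ and all others have mean 0. Let $P_0$ be its law when all means are 0. We use $P_0$ only as a reference measure.

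Suppose the regret is at most $Tf(h)/4$ under every $P_i$ with $i\in[K]$. Let $t=\lceil\min\{T/2,h^{-2}\}\rceil$, and let $E_i$ be the event that arm $i$ appears in at least $t$ rounds. Outside $E_i$, the realized regret under $P_i$ is at least $Tf(h)/2$. Hence $P_i(E_i)\ge\frac12$.

Stop the interaction after the $t$-th round containing arm $i$, or at time $T$ if there is no such round. The event $E_i$ is determined by this stopped history. Let $\mathcal L_i$ be its likelihood ratio under $P_i$ relative to $P_0$.

Under $P_0$, the offline factor of $\mathcal L_i$ has second moment $e^{N_ih^2}$. A duel containing arm $i$ contributes a factor with conditional second moment at most $1+4f(h)^2\le e^{h^2/4}$. Other duels contribute the factor 1. There are at most $t$ duels of the first kind, and $th^2\le2$. Iterated conditioning gives $\mathbb E_0\mathcal L_i^2\le e^{N_ih^2+1/2}$.

By the Cauchy–Schwarz inequality,

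$$
\tfrac14\le P_i(E_i)^2\le P_0(E_i)\,e^{N_ih^2+1/2}.
$$

At most $2T/t$ of the events $E_i$ occur together. Multiplying by $e^{-N_ih^2}$ and summing over $i$ gives

$$
\Sigma\le8e^{1/2}\,T/t\le14\max\{2,Th^2\}.
$$

This is impossible, since $\Sigma>28$ and, by (8), $\Sigma>16Th^2$. So some $P_i$ has regret above $Tf(h)/4\ge Th/20$. $\square$

## E Proof of Theorem 3

In this appendix, asymptotic notation may depend on the fixed instance and on the sequence of sample sizes.

### E.1 Regret Lower Bound

We may assume that the limit inferior is finite. Every duel between distinct arms costs at least $\Delta_{\min}/2$. So we can pass to a subsequence that attains the limit inferior and along which $\mathbb ET_{i,j}/\log T\to\eta_{i,j}$.

Fix a Gaussian alternative whose best arm is not 1. Both regrets are $o(T^b)$ for all $b>0$. By Lemma 8 with $a=1$, the divergence is therefore at least $(1-o(1))\log T$. Dividing by $\log T$ gives

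$$
\sum_{i<j}\eta_{i,j}\mathrm{kl}(p_{i,j},p'_{i,j})+\frac12\sum_i\rho_i(\nu_i-\nu_i')^2\ge1 .
$$

Thus $\eta$ is feasible, and the limit inferior is at least $c^*$. $\square$

### E.2 Validity of the Test

If Step 4 commits to an arm $a\ne1$, then the true instance is included in the infimum defining $J_a$. In that case

$$
\Phi:=\sum_{i<j}t_{i,j}\mathrm{kl}(\hat p_{i,j},p_{i,j})+\frac12\sum_iN_i(X_i-\nu_i)^2\ge\beta .
$$

We set the first sum to zero if Step 4 is not reached.

Given the offline data and the duels of Step 2, the terms of the first sum are independent. The terms of the second sum are independent unconditionally. By Chernoff bounds, each term exceeds $y$ with probability at most $2e^{-y}$, conditionally in the first case. So each has exponential moment at most $(1+s)/(1-s)$ at any $s\in(0,1)$.

There are at most $K^2$ terms. Taking $s=\lambda/(\lambda+1)$ gives

$$
\Pr(\Phi\ge\beta)\le(2\lambda+1)^{K^2}e^{-s\beta}=1/T .
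$$

Wrong commitments therefore contribute at most 1 to the regret. Steps 2–4 use at most $K^2\lambda^2$ rounds before commitment, and they run only if $1\le K^2\lambda^2\le\bar R(T)$. Step 5 contributes no more than a full run of HybZS-AR on the same offline data. This proves Theorem 1(b) for Algorithm 4.

### E.3 Asymptotic Regret Upper Bound

Let $\gamma=\lambda^{-1/5}$. Call $(q,z)$ *close* if $|q_{i,j}-p_{i,j}|\le\gamma$ and $N_i(z_i-\nu_i)^2\le\gamma^2\lambda$ for all $i,j$.

**Lemma 6.** *There is a constant $A\ge1$, depending on the instance, with the following property. For large $T$, all $t\ge0$, and all close pairs $(q,z)$ and $(q',z')$,*
$$
J_1(t,N;q',z')\ge(1-A\gamma)J_1(t,N;q,z)-A\gamma(\lambda+\|t\|_1).
$$

*Proof.* All $p_{i,j}$ lie in $(0,1)$. Hence, coordinatewise, $q'\ge(1-O(\gamma))q$ and $1-q'\ge(1-O(\gamma))(1-q)$. The binary entropies of $q$ and $q'$ differ by $O(\gamma)$. Writing $\mathrm{kl}$ as cross-entropy minus entropy gives, uniformly in $y\in(0,1)$,

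$$
\mathrm{kl}(q'_{i,j},y)\ge(1-O(\gamma))\,\mathrm{kl}(q_{i,j},y)-O(\gamma).
$$

Next, $(a+b)^2\ge(1-\gamma)a^2-b^2/\gamma$ gives, for every real $y$,

$$
N_i(z_i'-y)^2\ge(1-\gamma)N_i(z_i-y)^2-4\gamma\lambda .
$$

Sum these inequalities and take the infimum over alternatives. $\square$

Every alternative with best arm $k\ne1$ has $\mathrm{kl}(p_{1,k},p'_{1,k})\ge2\Delta_{\min}^2$, by Pinsker's inequality. In particular, $c^*<\infty$.

Fix $\delta>0$ and a feasible $\eta$ with cost at most $c^*+\delta$. Put $t^\circ_{i,j}=\lceil(\eta_{i,j}+\delta)\lambda\rceil$. Since $N_i\ge(1-o(1))\rho_i\lambda$,

$$
J_1(t^\circ,N;p,\nu)\ge\big(1+2\delta\Delta_{\min}^2-o(1)\big)\lambda. \tag{9}
$$

For large $T$, Lemma 1(iv) gives $\bar R(T)\ge\sqrt T/2$, so Step 2 is reached. Let $\mathcal F$ be the event that $(\tilde p,X)$ is close, and that $(\hat p,X)$ is close if Step 4 is reached. Every win rate uses at least $\sqrt\lambda$ duels. Hoeffding's inequality and the sub-Gaussian tail bound therefore give $\Pr(\mathcal F^c)=O(e^{-\lambda^{1/10}})$.

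**On $\mathcal F$.** For large $T$, Step 2 selects $a=1$. Since $\beta=\lambda+O(\log\lambda)$, Inequality (9) and Lemma 6 show that $t^\circ$ is feasible in Step 3.

The estimated cost of each pair is within a factor $1+O(\gamma)$ of its true cost. So the chosen design $t$ has regret at most
$$(1+o(1))(c^*+\delta+K^2\delta)\lambda.$$
In particular, $\|t\|_1=O(\lambda)$. Applying Lemma 6 again,

$$
J_1(t,N;\hat p,X)\ge\beta+\lambda^{9/10}-O(\lambda^{4/5})\ge\beta .
$$

The algorithm therefore commits to arm 1. Step 2 costs $O(\sqrt\lambda)$.

**Outside $\mathcal F$.** The duels before commitment or fallback cost $O(\lambda^2)$. Wrong commitments contribute at most 1 in expectation. For Step 5, we use the decomposition of Appendix C.4:

- Epochs that are not good contribute at most 1 in expectation.
- Zoom in good epochs costs at most $80\Gamma(\Lambda)=O(\lambda)$ on every sample path.
- Shortlist is used in a good epoch only under (7). By Lemma 1(iv) and $N_i=O(\lambda)$, those epochs have total length $O(\lambda^2)$.

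The total contribution outside $\mathcal F$ is thus $O(\lambda^2)\Pr(\mathcal F^c)+2=O(1)$. Dividing by $\lambda$ and letting $\delta\downarrow0$ completes the proof. $\square$

## F Useful Lemmas

**Lemma 7** (Logistic facts).

*(i) $\sigma$ is $\frac14$-Lipschitz, and $f(x)\ge x/5$ on $[0,1]$.*

*(ii) $D(i,k)\le D(i,j)+D(j,k)$ for all arms $i,j,k$.*

*(iii) $\mathrm{kl}(\sigma(a),\sigma(b))\le(a-b)^2/8$.*

*Proof.* We have $\sigma'\le\frac14$. On $[0,\infty)$, the function $f$ is increasing and concave, with $f(0)=0$ and $f(1)>\frac15$. This gives (i). It also shows that $f$ is subadditive there, which gives (ii). For (iii), the divergence is a Bregman divergence of $\log(1+e^x)$, whose second derivative is at most $\frac14$. $\square$

**Lemma 8** (Two-point bound). *Let $P$ and $P'$ be the laws of the offline data and the $T$ online rounds under two Gaussian instances. Then*
$$
\mathrm{KL}(P,P')=\sum_{i<j}\mathbb E_PT_{i,j}\,\mathrm{kl}(p_{i,j},p'_{i,j})+\frac12\sum_iN_i(\nu_i-\nu'_i)^2 .
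$$
*Suppose arm $a$ has gap at least $\delta$ in one instance, and every arm other than $a$ has gap at least $\delta$ in the other. Then*
$$
\mathrm{Reg}_P(T)+\mathrm{Reg}_{P'}(T)\ge\frac{T\delta}4e^{-\mathrm{KL}(P,P')}.
$$

*Proof.* The identity is the chain rule for relative entropy. Let $E$ be the event that arm $a$ fills at least $T$ of the $2T$ selected positions. The realized regret is at least $T\delta/2$ on $E$ in one instance, and on $E^c$ in the other. The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for every event $F$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Apply it with $F=E$ or $F=E^c$. $\square$

**Lemma 9** (Saha and Gaillard, 2022, Theorem 3). *On $m$ arms with any preference matrix $p$, Versatile-DB satisfies, for every $n\ge1$ and every arm $s$,*
$$
\mathbb E\sum_{t=1}^n\frac{p_{s,A_1(t)}+p_{s,A_2(t)}-1}2\le4\sqrt{mn}+1 .
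$$
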